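# Which Features Identify Rewards in Competitive Games? Color Refinement and the Rank Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

When the payoffs of an entropy-regularized zero-sum game are linear in known features, the quantal response equilibrium (QRE) identifies the payoff parameter exactly when a certain matrix has full column rank. This matrix is evaluated at the equilibrium, which is a transcendental function of the unknown parameter. We ask whether its rank can be determined from the features alone. For almost every parameter, it can: color refinement on the cells of the payoff table yields an explicit linear space of matrices, and the rank at equilibrium equals the largest rank in that space. The proof combines Ax's theorem on exponentials with the skew-symmetry of zero-sum games. Identifiability at *almost every* parameter is polynomially equivalent to Edmonds's symbolic determinant problem, and so is decidable in randomized polynomial time. In contrast, identifiability at *every* parameter is Turing equivalent to the first-order theory of the real exponential field. We also give a tuning-free estimator for rank-deficient models and extend the rank formula and its efficient evaluation to Markov games.

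## 1 Introduction

Inverse game theory seeks the payoffs that explain observed play. For entropy-regularized zero-sum games with payoffs $Q_\theta(a,b)=\langle\phi(a,b),\theta\rangle$, Liao, Zhu, Fang, Yang and Tarokh (2026) reduce this task to a linear system. Its coefficient matrix is built from the features $\phi$ and the QRE (McKelvey and Palfrey, 1995). The parameter is identified if and only if this matrix has full column rank.

The analyst chooses the features but knows neither the parameter nor the exact equilibrium. This raises a question: *which feature maps satisfy the rank condition, and can we tell before collecting data?*

The obvious tests do not settle it. Evaluating the matrix at a random strategy profile can overstate its rank, because equilibria may occupy a thin set of profiles. Evaluating it at uniform play can understate its rank. A numerically computed equilibrium can certify that a minor is nonzero, but not that it vanishes identically. We therefore need to know which polynomial identities hold among all equilibria of the model.

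### 1.1 Motivating Applications

**Feature design.** An analyst modeling a pricing or security game may have several candidate feature maps. Our test tells which of them can never identify the parameter, and how many directions each leaves undetermined.

**Rank diagnostics.** Sampling noise can turn a singular population matrix into a nonsingular empirical one. Section 4 gives a model that is never identified, although its empirical matrix has full rank with probability tending to one. The partition we compute repairs this discrepancy.

### 1.2 Major Contributions

- **A formula for the rank.** We determine the linear span and all polynomial identities of the equilibria of any linear feature model. This gives the rank at almost every parameter (Theorems 2.2 and 2.3).
- **The complexity of identifiability.** The almost-everywhere question is equivalent to Edmonds's problem. The everywhere question is equivalent to Tarski's exponential function problem (Corollary 2.4 and Theorem 2.5).
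- **Partial identifiability.** We estimate the feasible set at the parametric rate without a full-rank assumption. We also determine, for every matrix game, what varying the regularization can reveal (Theorems 2.6 and 2.7).
- **Markov games.** We compute the generic dimension of the feasible reward set in randomized polynomial time (Theorems 3.2 and 3.3).

### 1.3 Related Work

**Inverse games and identifiability.** The closest work is Liao et al. (2026), whose model and rank condition we use. Virk, Amaglobeli and Syed (2025) allow an unknown temperature under the same condition. Freihaut and Ramponi (2025) prove identifiability for additively separable rewards. Cao, Cohen and Szpruch (2021) and Liu and Lin (2026) restore identifiability by varying the environment. It is classical that an analytic rank condition holds either nowhere or almost everywhere (Fisher, 1966). To our knowledge, no earlier result decides which case occurs for an arbitrary feature map in this model.

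**Color refinement and toric geometry.** Grohe, Kersting, Mladenov and Selman (2014) use color refinement to compress linear programs. The easy inclusion in Theorem 2.2(i) is analogous to their reduction. Khalife and Basu (2023), Bravo, Kozachinskiy and Rojas (2024), and Kojelis and Lutz (2026) use independence and transcendence arguments to simulate color refinement with layered neural networks. We study a fixed point and also need its nonlinear identities. Sturmfels, Telen, Vialard and von Renesse (2022) describe the toric geometry of entropic linear programming, where the optimality conditions are already log-linear. Here the log-linear structure comes from Ax (1971), applied to von Neumann's symmetrization of a game (Brown and von Neumann, 1950).

**Decision problems.** Edmonds's problem (Edmonds, 1967) has a randomized polynomial-time algorithm (Lovász, 1979), and derandomizing it would imply circuit lower bounds (Kabanets and Impagliazzo, 2004). Tarski asked whether the real exponential field has a decidable theory. Macintyre and Wilkie (1996) proved that it does under Schanuel's conjecture; see also Berarducci and Gallinaro (2026). Isac, Zohar, Barrett and Katz (2023) relate Tarski's question to neural network verification.

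**Paper Organization.** Section 2 treats matrix games and Section 3 treats Markov games. Section 4 contains examples, and Section 5 concludes. Appendices A and B contain the proofs, and Appendix C states the principal results we cite.

**Notations.** We write $\mathbf 1$ for the all-ones vector, $e^w$ for the entrywise exponential, and $\sigma(w)=e^w/\mathbf 1^\top e^w$ for the softmax. For a partition $\mathcal P$, the space $E_{\mathcal P}$ consists of the vectors that are constant on each class. A subspace is *rational* if it is spanned by rational vectors. Norms are Euclidean for vectors and spectral for matrices, and $X^\dagger$ is the Moore–Penrose inverse.

## 2 Entropy-Regularized Zero-Sum Matrix Games

### 2.1 Problem Formulation

Let $\mathcal A=[m]$ and $\mathcal B=[n]$, and call the elements of $\mathcal Z=\mathcal A\times\mathcal B$ *cells*. Fix features $\phi:\mathcal Z\to\mathbb R^d$ and a regularization parameter $\eta>0$. The QRE of $Q_\theta=\langle\phi,\theta\rangle$ is the unique solution of

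$$\mu_\theta=\sigma(\eta Q_\theta\nu_\theta),\qquad \nu_\theta=\sigma(-\eta Q_\theta^\top\mu_\theta).\tag{2.1}$$

We write $p_\theta(a,b)=\mu_\theta(a)\nu_\theta(b)$.

For $p\in\mathbb R^{\mathcal Z}$ with marginals $p_{\mathcal A}$ and $p_{\mathcal B}$, define $X(p)\in\mathbb R^{(m+n-2)\times d}$ and, when the marginals are positive, $y(p)$ by

$$X(p)\xi=\begin{bmatrix}\big((Q_\xi p_{\mathcal B})(a)-(Q_\xi p_{\mathcal B})(1)\big)_{a=2}^m\\ \big((Q_\xi^\top p_{\mathcal A})(b)-(Q_\xi^\top p_{\mathcal A})(1)\big)_{b=2}^n\end{bmatrix},\qquad y(p)=\frac1\eta\begin{bmatrix}\big(\log\frac{p_{\mathcal A}(a)}{p_{\mathcal A}(1)}\big)_{a=2}^m\\ \big(-\log\frac{p_{\mathcal B}(b)}{p_{\mathcal B}(1)}\big)_{b=2}^n\end{bmatrix}.$$

Taking logarithms in (2.1) shows that the parameters with the same QRE as $\theta^*$ form the *feasible set*

$$\{\theta:X(p_{\theta^*})\theta=y(p_{\theta^*})\}=\theta^*+\ker X(p_{\theta^*}).\tag{2.2}$$

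The rank condition of Liao et al. (2026, Section 2.2) is $\operatorname{rank}X(p_{\theta^*})=d$. We omit their norm bound on $\theta$, which intersects (2.2) with a ball.

**Definition 2.1 (Identifying features).** The map $\phi$ is *generically identifying* if the rank condition holds for almost every $\theta\in\mathbb R^d$. It is *globally identifying* if the condition holds for every $\theta\in\mathbb R^d$.

Neither property depends on $\eta$, because (2.1) involves only the product $\eta\theta$.

### 2.2 Strong Identifiability at Almost Every Parameter

For a set of cells $C$, define the *score* of a cell against $C$ by

$$s_C(a,b)=\sum_{(a',b')\in C}\big(\phi(a,b')-\phi(a',b)\big)\in\mathbb R^d.$$

A partition of $\mathcal Z$ is *equitable* if the score against each class is constant on every class.

> **Algorithm 1: Computing the rank from the features**
>
> 1. Start with all cells in one class.
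> 2. Split each class, keeping two cells together only if their scores agree against every current class. Repeat until nothing splits.
> 3. Let $\mathcal P^*$ be the resulting partition, and set $E=E_{\mathcal P^*}$.
> 4. Return $k(\phi)=\max_{p\in E}\operatorname{rank}X(p)$.

There are at most $mn$ rounds. By induction, every equitable partition refines every iterate, so $\mathcal P^*$ is the coarsest equitable partition. Since $X(p)$ is linear in $p$, Step 4 can be performed by assigning a random number to each class.

Steps 1 and 2 are color refinement for the skew-symmetric matrices

$$G_\xi\big((a,b),(a',b')\big)=Q_\xi(a,b')-Q_\xi(a',b),\qquad\xi\in\mathbb R^d.\tag{2.3}$$

The matrix $G_\xi$ describes two opponents who play $Q_\xi$ twice, exchanging roles. A partition $\mathcal P$ is equitable exactly when $G_\xi E_{\mathcal P}\subseteq E_{\mathcal P}$ for all $\xi$.

**Theorem 2.2 (Identities among equilibria).** *For every real feature map $\phi$, the following hold.*

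*(i) $\operatorname{span}\{p_\theta:\theta\in\mathbb R^d\}=E$.*

*(ii) Let $L$ be the smallest rational subspace containing $\mathbf 1$ and every $G_\xi p$ with $\xi\in\mathbb R^d$ and $p\in E$. A real polynomial vanishes at every $p_\theta$ if and only if it vanishes on the log-linear model $\sigma(L)$.*

*Proof.* See Appendix A.2. ∎

Thus a model with very few parameters satisfies no more polynomial identities than $\sigma(L)$, whose dimension can be much larger. Our main result shows that the rank depends only on the linear identities.

**Theorem 2.3 (Generic rank).** *For every real feature map $\phi$ and every $\theta$,*

$$\operatorname{rank}X(p_\theta)\le k(\phi),$$

*with equality outside the zero set of a nonzero real-analytic function. Hence $\phi$ is generically identifying if $k(\phi)=d$. Otherwise the rank condition fails at every parameter.*

*Proof.* See Appendix A.3. ∎

Together, the theorems say that taking linear combinations of equilibria cannot increase the maximal rank. This is false for general-sum games (Section 4).

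*Edmonds's problem* asks, for given rational square matrices $M_1,\dots,M_\ell$, whether $\det(\sum_jt_jM_j)$ is a nonzero polynomial.

**Corollary 2.4 (Complexity of generic identifiability).** *Deciding whether a rational feature map is generically identifying is polynomial-time many-one equivalent to Edmonds's problem. In particular, it belongs to $\mathsf{RP}$.*

*Proof.* See Appendix A.4. ∎

### 2.3 Strong Identifiability at Every Parameter

Theorem 2.3 leaves an exceptional null set. Deciding whether this set is empty is a very different problem. Let $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$.

**Theorem 2.5 (Complexity of global identifiability).** *Deciding whether a rational feature map is globally identifying is Turing equivalent to the first-order theory of $\mathbb R_{\exp}$. This remains true for features with $\phi(a,b)=-\phi(b,a)$ that satisfy the rank condition at $\theta=0$.*

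*Proof.* See Appendix A.5. ∎

An algorithm for global identifiability therefore exists if and only if Tarski's question has a positive answer.

### 2.4 Partial Identifiability

Liao et al. (2026, Appendix A.4) estimate the minimum-norm feasible parameter by a plug-in pseudoinverse, assuming full row rank. The partition $\mathcal P^*$ removes that assumption at almost every parameter.

Given $N$ independent action pairs drawn from $p_{\theta^*}$, average their empirical cell frequencies within each class of $\mathcal P^*$, and call the result $\bar p$. Write $\bar X=X(\bar p)$, $\bar y=y(\bar p)$, $X=X(p_{\theta^*})$ and $y=y(p_{\theta^*})$.

**Theorem 2.6 (Finite-sample error).** *Suppose that $\operatorname{rank}X=k(\phi)$. There is a constant $C=C(\phi,\eta,\theta^*)$ with the following property. If $\delta\in(0,1)$ and $N\ge C\log(e/\delta)$, then with probability at least $1-\delta$ we have $\operatorname{rank}\bar X=\operatorname{rank}X$ and*

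$$\|\bar X^\dagger\bar y-X^\dagger y\|+\|\bar X^\dagger\bar X-X^\dagger X\|\le C\sqrt{\frac{\log(e/\delta)}{N}}.$$

*Proof.* See Appendix A.6. ∎

The two terms control the minimum-norm point and the direction space of (2.2). The estimator has no threshold to tune.

One can also try to reduce the ambiguity by varying $\eta$. For a matrix $Q$, call a pair of row and column partitions *equitable* if every block has constant row sums and constant column sums. Let the coarsest such pair have $m'$ row classes and $n'$ column classes.

**Theorem 2.7 (Varying the regularization).** *Let $Q$ be any real $m\times n$ matrix and $I\subseteq(0,\infty)$ any nonempty open interval. The matrices having the same QRE as $Q$ for all $\eta\in I$ form an affine space of dimension*

$$1+(m-m')(n-n').$$

*Hence $Q$ is determined up to an additive constant if and only if $m'=m$ or $n'=n$.*

*Proof.* See Appendix A.7. ∎

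## 3 Entropy-Regularized Zero-Sum Markov Games

### 3.1 Background and Problem Formulation

Consider a game with states $[S]$, horizon $H$, discount factor $\gamma\in(0,1]$, and features $\phi(s,a,b)\in\mathbb R^d$.

**Assumption 3.1 (Linear rewards and transitions).** For each $h\in[H]$,

$$r_h(s,a,b)=\langle\phi(s,a,b),\omega_h\rangle,\qquad\mathbb P_h(s'\mid s,a,b)=\langle\phi(s,a,b),\pi_h(s')\rangle.$$

The transitions are fixed, and $\omega=(\omega_h)_h\in\mathbb R^{Hd}$ is unknown.

Let $V(s;\theta)$ be the regularized value of the matrix game $Q_\theta(s)=\langle\phi(s,\cdot,\cdot),\theta\rangle$. It equals $\mu^\top Q_\theta(s)\nu+\eta^{-1}(\mathcal H(\mu)-\mathcal H(\nu))$ at the QRE $(\mu,\nu)$, where $\mathcal H$ is Shannon entropy. By the Bellman equations, play at $(h,s)$ is the QRE of $Q_{\theta_h}(s)$, where

$$\theta_H=\omega_H,\qquad\theta_h=\omega_h+\gamma\sum_{s'}\pi_h(s')V(s';\theta_{h+1}).\tag{3.1}$$

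Let $X_h$ stack the matrices of Section 2.1 for these $S$ equilibria. A reward parameter is *feasible* if it induces the same play as $\omega$ at every $(h,s)$.

### 3.2 Theoretical Guarantees

Define a matrix game with action sets $\mathcal A^S$ and $\mathcal B^S$ by

$$\phi^\otimes\big((a_s)_s,(b_s)_s\big)=\sum_s\phi(s,a_s,b_s),$$

and put $k^\otimes=k(\phi^\otimes)$.

**Theorem 3.2 (Dimension of the feasible reward set).** *Under Assumption 3.1, the feasible reward parameters form an affine space of dimension at least $H(d-k^\otimes)$, with equality for almost every $\omega$. Moreover, $k^\otimes\le d-1$. If $k^\otimes=d-1$, then for almost every $\omega$ the rewards are identified up to one additive constant per step.*

*Proof.* See Appendix B.1. ∎

The bound $k^\otimes\le d-1$ holds because linear transitions force the features to represent a constant function. Consequently, the condition $\operatorname{rank}X_h=d$ in Liao et al. (2026, Section 3.2) cannot hold under Assumption 3.1, and the appropriate target is $d-1$.

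Although $\phi^\otimes$ has $(mn)^S$ cells, we need not list them.

**Theorem 3.3 (Efficient evaluation).** *For rational features, a randomized algorithm computes $k^\otimes$ with probability at least $1-\delta$, in time polynomial in $\log(1/\delta)$ and the bit length of the table $\phi(s,a,b)$.*

*Proof.* See Appendix B.2. ∎

## 4 Worked Examples

**A false certificate of identifiability.** Let $m=n=d=3$, and let the features be a basis of the skew-symmetric matrices. For such a matrix $Q$ and a distribution $\nu$, the vector $Q\nu$ is constant only if it is zero, because $\nu^\top Q\nu=0$. A nonzero $Q$ has a one-dimensional kernel. Hence the coefficient matrix has rank $3$ when $\mu\ne\nu$ and rank $2$ when $\mu=\nu$.

Here the classes of $\mathcal P^*$ are $\{(a,b),(b,a)\}$, so $k(\phi)=2$ and no parameter is identified. Yet the players' empirical frequencies differ with probability tending to one, which gives an empirical matrix of full rank. Averaging within classes restores the correct rank.

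**A nonempty exceptional set.** Keep two skew-symmetric features: rock–paper–scissors, for which $\phi_1\mu=(\mu_2-\mu_3,\mu_3-\mu_1,\mu_1-\mu_2)$, and $\phi_2(a,b)=\mathbf 1_{\{a=1\}}-\mathbf 1_{\{b=1\}}$. The entries of $Q_\xi\mu$ sum to $\xi_2(1-3\mu_1)$, and its last two entries differ by $\xi_1(1-3\mu_1)$. The rank is therefore $2$ whenever $\mu_1\ne1/3$, as happens at $\theta=(0,1)$. At $\theta=0$ it is $1$.

**The zero-sum assumption is needed.** Consider a general-sum $3\times3$ game. The column player earns $(b-1)\theta_1$, and the row player's payoff rows are $(0,0,0)$, $(\theta_2,\theta_3,0)$ and $(0,\theta_2,\theta_3)$. The log-ratio equations have rank

$$1+\operatorname{rank}\begin{pmatrix}\nu_1&\nu_2\\\nu_2&\nu_3\end{pmatrix}.$$

Every equilibrium has $\nu\propto(1,t,t^2)$, giving rank $2$. The average of two equilibria with different $t$ gives rank $3$.

## 5 Conclusion

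At almost every parameter, the rank condition depends only on the features and can be tested efficiently without solving a game. At every parameter simultaneously, testing it is exactly as hard as deciding the real exponential field. Our results concern rank rather than conditioning: the constant in Theorem 2.6 depends on $\theta^*$. Bounding the typical smallest nonzero singular value from the features is a natural next problem.

## Appendix A: Proofs for Matrix Games

### A.1 The Symmetrized Equilibrium Equation

By (2.3),

$$(G_\xi p)(a,b)=(Q_\xi p_{\mathcal B})(a)-(Q_\xi^\top p_{\mathcal A})(b).\tag{A.1}$$

Define the matrix $Y(p)$, linear in $p$, by $Y(p)\xi=G_\xi p$. Set $x_\theta=\eta G_\theta p_\theta$.

**Lemma A.1.**

*(i) For every skew-symmetric $G$, the equation $p=\sigma(Gp)$ has a unique solution. For $G=\eta G_\theta$ this solution is $p_\theta$, and it is real analytic in $\theta$.*

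*(ii) $\ker X(p)=\{\xi:G_\xi p\in\mathbb R\mathbf 1\}$. If $\mathbf 1^\top p\ne0$, this space equals $\ker Y(p)$.*

*(iii) The directional derivative $\partial_\xi x_\theta$ lies in $\mathbb R\mathbf 1$ if and only if $\xi\in\ker Y(p_\theta)$.*

*Proof.* (i) Brouwer's theorem gives a solution. Two solutions satisfy

$$\langle p-p',\log p-\log p'\rangle=\langle p-p',G(p-p')\rangle=0,$$

so they coincide. By (A.1), the equation for $G=\eta G_\theta$ says that $p$ is a product distribution whose marginals solve (2.1).

Let $\Sigma=\operatorname{diag}(p)-pp^\top\succeq0$ be the derivative of the softmax. If $v=G\Sigma v$, then $v^\top\Sigma v=(\Sigma v)^\top G\Sigma v=0$. Thus $\Sigma v=0$ and $v=0$, so $I-G\Sigma$ is invertible. The analytic implicit function theorem, applied to $x=\eta G_\theta\sigma(x)$, gives analyticity.

(ii) The first assertion follows from (A.1). If $G_\xi p=c\mathbf 1$, then $c\,\mathbf 1^\top p=p^\top G_\xi p=0$, which gives the second.

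(iii) Differentiation gives

$$(I-\eta G_\theta\Sigma)\,\partial_\xi x_\theta=\eta G_\xi p_\theta.$$

The matrix on the left is invertible and fixes $\mathbf 1$. Now apply (ii). ∎

### A.2 Proof of Theorem 2.2

Let $L_0$ be the smallest rational subspace containing $\mathbf 1$ and every $x_\theta$. Let $k_0=\max_\theta\operatorname{rank}Y(p_\theta)$. The next lemma rests on the fact that the equilibrium equations force equality in Ax's inequality.

**Lemma A.2.**

*(i) A real polynomial vanishes at every $p_\theta$ if and only if it vanishes on $\sigma(L_0)$.*

*(ii) $G_\xi\sigma(w)\in L_0$ for all $\xi\in\mathbb R^d$ and $w\in L_0$.*

*Proof.* Choose a basis $\mathbf 1,v_1,\dots,v_r$ of $L_0$ consisting of integer vectors, and write

$$x_\theta=f_0(\theta)\mathbf 1+\sum_{i=1}^rf_i(\theta)v_i,\qquad t_i=e^{f_i}\quad(1\le i\le r).$$

Put $f=(f_1,\dots,f_r)$ and $t=(t_1,\dots,t_r)$. We work in the fraction field $\mathbb F$ of the real-analytic functions on $\mathbb R^d$. The partial derivatives are derivations of $\mathbb F$ with common constant field $\mathbb R$.

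**Step I: A lower bound.** Suppose that $\sum_iq_if_i$ is constant for some nonzero $q\in\mathbb Q^r$. The constant is zero because $x_0=0$. Then every $x_\theta$ lies in a smaller rational subspace containing $\mathbf 1$, a contradiction. Hence the $f_i$ are $\mathbb Q$-linearly independent modulo $\mathbb R$.

By Lemma A.1(iii), the Jacobian of $f$ at $\theta$ has kernel $\ker Y(p_\theta)$. Its rank over $\mathbb F$ is therefore $k_0$. Lemma C.1 gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f,t)\ge r+k_0.\tag{A.2}$$

**Step II: An upper bound.** Let $\mathbb K=\mathbb R(t)$. We have $p_\theta=\rho(t(\theta))$ for the rational map

$$\rho(T)(z)=\frac{\prod_iT_i^{v_i(z)}}{\sum_{z'}\prod_iT_i^{v_i(z')}}.$$

Thus $Y(p_\theta)$ is a matrix over $\mathbb K$ of rank $k_0$. Choose columns $Y_1,\dots,Y_{k_0}$ that span its column space over $\mathbb K$. Since $x_\theta=\eta Y(p_\theta)\theta$, there are $g_j\in\mathbb F$ with

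$$x_\theta=\sum_{j=1}^{k_0}g_jY_j.\tag{A.3}$$

Each $f_i$ is a real linear combination of the entries of $x_\theta$. Therefore

$$\mathbb R(f,t)\subseteq\mathbb R(t_1,\dots,t_r,g_1,\dots,g_{k_0}).$$

The field on the right has $r+k_0$ generators. By (A.2), these generators are algebraically independent over $\mathbb R$.

**Step III: Consequences.** If a polynomial $R$ vanishes at every $p_\theta$, then $R(\rho(t))=0$ in $\mathbb K$. By algebraic independence, $R\circ\rho$ is the zero rational function. Since $\rho$ maps $(0,\infty)^r$ onto $\sigma(L_0)$, the polynomial vanishes there. The converse follows from $p_\theta=\sigma(x_\theta)$. This proves (i).

Let $c$ be a real vector orthogonal to $L_0$. Equation (A.3) gives $\sum_jg_j\,c^\top Y_j=0$, with coefficients $c^\top Y_j\in\mathbb K$. Algebraic independence forces every coefficient to vanish. Hence $c^\top Y(p_\theta)=0$ for all $\theta$. By (i), $c^\top G_\xi\sigma(w)=0$ for all $\xi$ and all $w\in L_0$. This proves (ii). ∎

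*Proof of Theorem 2.2.* The map $p\mapsto\sigma(\eta G_\theta p)$ preserves the distributions in $E$. Brouwer's theorem and uniqueness give $p_\theta\in E$.

Define a partition $\mathcal P$ by putting $z$ and $z'$ together when $w(z)=w(z')$ for all $w\in L_0$. Exponentials of distinct linear functionals on $L_0$ are linearly independent. Hence $\sum_zc(z)e^{w(z)}$ vanishes throughout $L_0$ exactly when $c$ sums to zero on each class of $\mathcal P$. With Lemma A.2(i), this gives

$$E_{\mathcal P}=\operatorname{span}\sigma(L_0)=\operatorname{span}\{p_\theta\}\subseteq E.$$

By Lemma A.2(ii), $G_\xi E_{\mathcal P}\subseteq L_0\subseteq E_{\mathcal P}$. Thus $\mathcal P$ is equitable. It therefore refines $\mathcal P^*$, so $E\subseteq E_{\mathcal P}$. This proves (i).

We have also shown that $G_\xi E\subseteq L_0$, so $L\subseteq L_0$. Conversely, $x_\theta\in G_\theta E$ gives $L_0\subseteq L$. Part (ii) is now Lemma A.2(i). ∎

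For later use, we record that

$$G_\xi E\subseteq L\subseteq E\qquad\text{for all }\xi.\tag{A.4}$$

### A.3 Proof of Theorem 2.3

Let $\Pi$ be the orthogonal projection onto $L$. If $v\in E\cap L^\perp$, then (A.4) gives $G_\xi^2v\in L$. Skew-symmetry yields

$$\|G_\xi v\|^2=-\langle v,G_\xi^2v\rangle=0.$$

Consequently,

$$Y(p)=Y(\Pi p)\qquad\text{for all }p\in E.\tag{A.5}$$

Let $R(p)$ be any minor of $Y(p)$ of order $k_0+1$. It is a homogeneous polynomial that vanishes at every $p_\theta$. By Theorem 2.2(ii) and homogeneity, $R(e^w)=0$ for all $w\in L$. Since $L\subseteq E$, the vector $e^w$ is constant on the classes of $\mathcal P^*$. Thus (A.5) gives $R(\Pi e^w)=0$.

The map $w\mapsto\Pi e^w$ from $L$ to $L$ has the identity as its derivative at zero. Its image therefore contains a nonempty open subset of $L$. It follows that $R$ vanishes on $L$, and by (A.5) it vanishes on $E$. Since $p_\theta\in E$, we conclude that $\max_{p\in E}\operatorname{rank}Y(p)=k_0$.

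The maximal rank in a linear space of matrices is attained on a dense open subset. By Lemma A.1(ii), the ranks of $X$ and $Y$ agree on the dense open subset of $E$ where $\mathbf 1^\top p\ne0$. Hence $k(\phi)=k_0$.

If $k_0=0$, we are done. Otherwise, some minor of $X(p_\theta)$ of order $k_0$ is a nonzero analytic function of $\theta$, and the rank equals $k_0$ outside its zero set. ∎

### A.4 Proof of Corollary 2.4

Steps 1–3 of Algorithm 1 take polynomial time. If $d>m+n-2$, the features are not identifying. Otherwise, form $\sum_{C\in\mathcal P^*}t_CX(\mathbf 1_C)$, where $\mathbf 1_C$ is the indicator of $C$, and make it square by appending columns of new variables. Its determinant is a nonzero polynomial exactly when $k(\phi)=d$.

Conversely, let $M_1,\dots,M_\ell$ be rational $r\times r$ matrices, and write $M(\nu)=\sum_j\nu_jM_j$. Use row actions $\pm1,\dots,\pm r$, column actions $[\ell]$, and payoffs

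$$Q_{(\zeta,\beta)}(\pm i,j)=\pm(M_j\zeta)_i+\beta_j.$$

The parameters are $\zeta\in\mathbb R^r$ and $\beta_2,\dots,\beta_\ell$, with $\beta_1=0$.

At any profile $(\mu,\nu)$, the vector $Q_{(\zeta,\beta)}\nu$ is constant exactly when $M(\nu)\zeta=0$. For each $\zeta$, exactly one $\beta$ makes $Q_{(\zeta,\beta)}^\top\mu$ constant. Hence the rank condition is $\det M(\nu)\ne0$.

Taking $\zeta=0$ and varying $\beta$ realizes every positive distribution $\nu$ in equilibrium. Since $\det M$ is homogeneous, the rank condition holds somewhere exactly when $\det M$ is a nonzero polynomial. Theorem 2.3 completes the reduction. Membership in $\mathsf{RP}$ follows from Lovász (1979). ∎

### A.5 Proof of Theorem 2.5

Take $\eta=1$. Failure of global identifiability is the existence of $\theta$, $p$ and $\xi\ne0$ with $p=\sigma(G_\theta p)$ and $X(p)\xi=0$. This is a sentence of $\mathbb R_{\exp}$, which gives one reduction.

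For the other, we first use global identifiability to decide existential sentences over $(\mathbb R,+,\cdot,<,2^x)$. Each such sentence can be effectively rewritten as

$$\exists u\in\mathbb R^\ell:\quad P(u,2^u)=0,\tag{A.6}$$

where $P$ is an integer polynomial in $2\ell$ variables. To do so, introduce variables for nested terms, express $a>0$ by $\exists v:av^2=1$, and combine equations by products and sums of squares. The same normal form holds with base $e$.

**Step I: The game.** There are three kinds of actions:

- *free* actions $a_0$ and $a_i^+,a_i^-,b_i$ for $i\in[\ell]$;
- *constrained* actions $o,c_0,c_1,\dots,c_\ell$;
- two *test* actions $t^+,t^-$ for each test $t$ below.

The parameter is $\theta=(\beta,\lambda,\zeta)$. Here $\beta$ is indexed by the free actions, $\lambda$ is a scalar, and $\zeta$ is indexed by the multi-indices $\alpha\in\mathbb Z_{\ge0}^{2\ell}$ with $|\alpha|\le\deg P$. For a vector $q$ indexed by actions, put

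$$\psi_i(q)=q(a_i^+)-q(a_i^-),\qquad\psi_{\ell+i}(q)=q(b_i)\qquad(i\in[\ell]).$$

The tests are the following bilinear forms $B_t(\zeta,q)$.

- **(T1)** For each $\alpha\ne0$, choose $j$ with $\alpha_j>0$ and take $\zeta_\alpha q(a_0)-\zeta_{\alpha-e_j}\psi_j(q)$.
- **(T2)** Take $q(a_0)\sum_\alpha P_\alpha\zeta_\alpha$, where the $P_\alpha$ are the coefficients of $P$.
- **(T3)** Take $\zeta_0(q(o)-q(a_0))$, $\zeta_0(q(c_0)-2q(a_0))$, and $\zeta_0(q(c_i)-q(b_i))$ for $i\in[\ell]$.

Define a square matrix $K_\theta$ by

$$(K_\theta q)(v)=\beta_v\mathbf 1^\top q\quad(v\text{ free}),\qquad(K_\theta q)(t^\pm)=\pm B_t(\zeta,q),$$

$$(K_\theta q)(o)=0,\qquad(K_\theta q)(c_0)=\lambda q(a_0),\qquad(K_\theta q)(c_i)=\lambda\psi_i(q).$$

Set $Q_\theta=K_\theta-K_\theta^\top$. This is a skew-symmetric linear model with integer features.

For a distribution $q$, let $W_\theta=Q_\theta q+\big(\sum_{v\text{ free}}\beta_vq(v)\big)\mathbf 1$. No test involves a test action, and only (T3) involves constrained actions. Therefore

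$$\begin{aligned}W_\theta(t^\pm)&=\pm B_t(\zeta,q),\\ W_\theta(v)&=(K_\theta q)(v)-\sum_{t\text{ in (T3)}}\big(q(t^+)-q(t^-)\big)B_t(\zeta,e_v)&&(v\text{ constrained}),\\ W_\theta(v)&=\beta_v+R_v(\lambda,\zeta,q)&&(v\text{ free}),\end{aligned}\tag{A.7}$$

where $e_v$ is a coordinate vector and $R_v$ is linear in $(\lambda,\zeta)$.

By Lemma A.1(i) and skew-symmetry, the QRE is $(q,q)$, where $q=\sigma(W_\theta)$. The rank condition fails exactly when $W_{\theta'}$, evaluated at this $q$, is constant for some $\theta'=(\beta',\lambda',\zeta')\ne0$.

**Step II: A rank failure gives a solution of (A.6).** Suppose that such a $\theta'$ exists. Comparing $t^+$ and $t^-$ shows that $B_t(\zeta',q)=0$ for every test and that $W_{\theta'}=0$. Tests (T1) give

$$\zeta'_\alpha=\zeta'_0\,\big(\psi(q)/q(a_0)\big)^\alpha.$$

If $\zeta'_0=0$, then $\zeta'=0$. The entry at $c_0$ then gives $\lambda'=0$, and the free entries give $\beta'=0$. Hence $\zeta'_0\ne0$, and tests (T2) and (T3) give

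$$P\big(\psi(q)/q(a_0)\big)=0,\quad q(o)=q(a_0),\quad q(c_0)=2q(a_0),\quad q(c_i)=q(b_i).\tag{A.8}$$

By (A.8), the tests (T3) also vanish at the true parameter $\zeta$. Thus $q(t^+)=q(t^-)$ for these tests. Equation (A.7) and $q=\sigma(W_\theta)$ now imply

$$2=\frac{q(c_0)}{q(o)}=e^{\lambda q(a_0)},\qquad\frac{q(b_i)}{q(a_0)}=\frac{q(c_i)}{q(o)}=e^{\lambda\psi_i(q)}=2^{u_i},$$

where $u_i=\psi_i(q)/q(a_0)$. Hence $P(u,2^u)=0$.

Uniform play violates (A.8), so the rank condition always holds at $\theta=0$.

**Step III: A solution of (A.6) gives a rank failure.** Let $P(u,2^u)=0$. Give weight $1$ to $o$, $a_0$ and every test action, weight $2$ to $c_0$, and weight $2^{u_i}$ to both $b_i$ and $c_i$. Give $a_i^+$ and $a_i^-$ positive weights with difference $u_i$. Normalize the weights to obtain $q$.

Take $\zeta=0$ and $\lambda=(\log2)/q(a_0)$. By (A.7), we can choose $\beta$ so that $W_\theta=\log(q/q(o))$. Thus $(q,q)$ is the QRE at $\theta$.

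Now take $\zeta'_\alpha=(u,2^u)^\alpha$ and $\lambda'=0$. Every test vanishes, and $q(t^+)=q(t^-)$ for all $t$. By (A.7), some $\beta'$ makes $W_{\theta'}=0$. Since $\zeta'_0=1$, the rank condition fails.

An oracle for global identifiability therefore decides all existential sentences with $2^x$.

**Step IV: From base $2$ to base $e$.** Using this oracle, we enumerate the integer polynomials $P$ for which $P(u,e^u)$ has a real zero. Write $P^\tau(u)=P(u,2^{\tau u})$ and $\tau^*=\log_2e$. The function $s\mapsto2^{\tau s}-1-s$ is convex and vanishes at zero. Its derivative at zero vanishes exactly when $\tau=\tau^*$, so

$$\tau\ne\tau^*\iff\exists s:\ 2^{\tau s}<1+s.\tag{A.9}$$

Search over tuples $F$ of $\ell$ integer polynomials, closed rational boxes $U\subset\mathbb R^\ell$, and closed rational intervals $I$ containing the computable number $\tau^*$ in their interior. Accept $P$ if one of the following holds.

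1. For all $\tau\in I$ and $i\in[\ell]$, the function $F_i^\tau$ is negative on the lower $i$-th face of $U$ and positive on the upper one. Moreover, $F^\tau(u)=0$ implies $P^\tau(u)=0$ on $I\times U$.
2. The system $F^\tau(u)=0$, $P^\tau(u)=0$ has a solution in $I\times U$, but has none there with $\tau\ne\tau^*$.

By (A.9), both conditions are Boolean combinations of existential sentences with $2^x$, so the oracle decides them. Either condition gives a zero of $P^{\tau^*}$; for the first, use the Poincaré–Miranda theorem.

Conversely, suppose that $P^{\tau^*}$ has a zero. By Lemma C.2, it has a zero $u^*$ that is a nonsingular zero of some $F^{\tau^*}$. Multiply $F$ by a rational approximation to the inverse Jacobian and clear denominators. The Jacobian at $u^*$ is then strictly diagonally dominant with positive diagonal. The face conditions hold at $\tau^*$ for every sufficiently small cube centered at $u^*$. They persist for a nearby rational box $U$ and all sufficiently short $I$.

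For small $U$ and $I$, the implicit function theorem identifies the zeros of $F$ in $I\times U$ with an analytic arc $(\tau,u(\tau))$. The analytic function $P^\tau(u(\tau))$ vanishes at $\tau^*$. Either it vanishes identically, or $\tau^*$ is its only zero after shrinking $I$. One of the two conditions therefore holds, and $P$ is accepted.

We can thus enumerate the true existential sentences of $\mathbb R_{\exp}$ with the oracle. By Lemma C.3, we can enumerate axioms for its complete theory. Searching for a proof of a sentence or of its negation decides that theory. ∎

### A.6 Proof of Theorem 2.6

Let $\hat p$ be the empirical distribution of the action pairs. We have $\mathbb E\|\hat p-p_{\theta^*}\|\le N^{-1/2}$, and changing one observation changes this norm by at most $\sqrt2/N$. Averaging within classes is the orthogonal projection onto $E$, and it fixes $p_{\theta^*}$. McDiarmid's inequality gives

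$$\|\bar p-p_{\theta^*}\|\le\|\hat p-p_{\theta^*}\|\le\frac{1+\sqrt{\log(1/\delta)}}{\sqrt N}$$

with probability at least $1-\delta$.

Since $\bar p\in E$, we always have $\operatorname{rank}\bar X\le k(\phi)$. If $k(\phi)=0$, both matrices vanish. Otherwise, let $s_*$ be the smallest positive singular value of $X$. For $C$ large enough, the event above implies $\|\bar X-X\|\le s_*/2$. The ranks then agree, and $\|\bar X^\dagger\|\le2/s_*$. Lemma C.4 gives

$$\|\bar X^\dagger-X^\dagger\|\le4s_*^{-2}\|\bar X-X\|.$$

Finally, $X(\cdot)$ is linear, and $y(\cdot)$ is defined and Lipschitz near the positive distribution $p_{\theta^*}$. Enlarging $C$ gives the claim. ∎

### A.7 Proof of Theorem 2.7

Apply Theorem 2.2 with $d=1$ and $\phi=Q$, so that varying $\theta$ is the same as varying $\eta$. Write $(\mu_\eta,\nu_\eta)$ for the QRE. By analyticity, restricting $\eta$ to $I$ does not change the span of the equilibria.

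The functions $w(a,b)=w'(a)+w''(b)$ form a rational subspace, which contains $L$ by (A.1). For $w\in L$, the row marginal of $\sigma(w)$ is therefore proportional to $(e^{w(a,1)})_a$. By Theorem 2.2(ii) and the linear independence of exponentials, the $\mu_\eta$ span $E_{\mathcal R}$ for some row partition $\mathcal R$. Likewise, the $\nu_\eta$ span $E_{\mathcal C}$ for some column partition $\mathcal C$.

By (2.1), $\eta Q\nu_\eta$ differs from $\log\mu_\eta$ by a constant vector. Hence $QE_{\mathcal C}\subseteq E_{\mathcal R}$, and similarly $Q^\top E_{\mathcal R}\subseteq E_{\mathcal C}$. Thus $(\mathcal R,\mathcal C)$ is equitable. For any equitable pair, Brouwer's theorem and uniqueness show that every QRE is constant on its classes. So $(\mathcal R,\mathcal C)$ is the coarsest pair, and the two spans have dimensions $m'$ and $n'$.

The matrix $Q+D$ has the same equilibria exactly when $D\nu_\eta=c_\eta\mathbf 1$ and $D^\top\mu_\eta=c'_\eta\mathbf 1$ for some scalars and every $\eta\in I$. In that case

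$$c_\eta=\mu_{\eta'}^\top D\nu_\eta=c'_{\eta'}\qquad\text{for all }\eta,\eta'\in I,$$

so all the scalars equal one constant $c$. The condition is therefore $D=c\mathbf 1\mathbf 1^\top+D_0$, where $D_0E_{\mathcal C}=0$ and $D_0^\top E_{\mathcal R}=0$. These matrices $D_0$ form a space of dimension $(m-m')(n-n')$ that does not contain $\mathbf 1\mathbf 1^\top$. ∎

## Appendix B: Proofs for Markov Games

A cell of $\phi^\otimes$ is a tuple $z=(z_s)_s\in\mathcal Z^S$. Let $J=Smn$, and let $\chi_z\in\{0,1\}^J$ be the indicator of $\{(s,z_s):s\in[S]\}$. For $p\in\mathbb R^{\mathcal Z^S}$, the vector $Mp=\sum_zp(z)\chi_z$ lists its $S$ marginals.

Let $\bar G_\xi$ be block diagonal, with the matrix (2.3) of state $s$ as its $s$-th block. Then

$$(G_\xi^\otimes p)(z)=\langle\chi_z,\bar G_\xi Mp\rangle.\tag{B.1}$$

The right side is a sum of one function of each $z_s$. This has two consequences. First, the equilibrium of $\phi^\otimes$ at $\theta$ is the product of the $S$ stage equilibria. Second, (B.1) is constant exactly when every block of $\bar G_\xi Mp$ is constant. By Lemma A.1(ii),

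$$\ker X^\otimes(p)=\bigcap_s\ker X^{(s)}\big((Mp)_s\big),\tag{B.2}$$

where $X^\otimes$ and $X^{(s)}$ are the coefficient matrices for $\phi^\otimes$ and for state $s$.

### B.1 Proof of Theorem 3.2

By (B.2) and Theorem 2.3, $\operatorname{rank}X_h\le k^\otimes$, with equality for almost every $\theta_h$. The map $\omega\mapsto(\theta_h)_h$ in (3.1) is a triangular analytic bijection with Jacobian determinant one. Thus equality holds at all steps for almost every $\omega$.

In the coordinates $(\theta_h)_h$, the feasible set is $\prod_h(\theta_h+\ker X_h)$. The policies are fixed on this set, so each value $V(s;\cdot)$ is affine there. The inverse of (3.1) is therefore affine and injective on this set. Its image is an affine space of dimension $\sum_h(d-\operatorname{rank}X_h)$.

Let $\xi_0=\sum_{s'}\pi_1(s')$. Transition probabilities sum to one, so $\langle\phi(s,a,b),\xi_0\rangle=1$ identically. The nonzero vector $\xi_0$ lies in every $\ker X_h$, which gives $k^\otimes\le d-1$.

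The parameters $(\omega_h+c_h\xi_0)_h$ are always feasible and form an affine space of dimension $H$. If $k^\otimes=d-1$, they exhaust the feasible set for almost every $\omega$. ∎

### B.2 Proof of Theorem 3.3

**Step I: Refinement through subspaces.** Let $\mathcal P_j$ be the $j$-th iterate of Algorithm 1 for $\phi^\otimes$. Define subspaces of $\mathbb R^J$ by

$$U_j=ME_{\mathcal P_j},\qquad W_0=\{0\},\qquad W_{j+1}=\operatorname{span}\{\bar G_\xi u:\xi\in\mathbb R^d,\ u\in U_j\}.$$

Both sequences increase. By (B.1) and induction, two cells $z,z'$ share a class of $\mathcal P_j$ exactly when $\chi_z-\chi_{z'}\perp W_j$. The partition is therefore stable after $J$ rounds.

The space $U_j$ is spanned by the integer vectors $M\mathbf 1_C$ for $C\in\mathcal P_j$, whose entries lie between $0$ and $(mn)^S$. All minors of the matrix with these rows have absolute value at most $B=J!\,(mn)^{SJ}$. The entries of its reduced row echelon form are ratios of such minors.

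Given this basis, apply $\bar G_\xi$ for each coordinate vector $\xi$ and clear denominators. This yields at most $dJ$ integer generators of $W_{j+1}$. Their bit length is polynomial, uniformly in $j$.

**Step II: Computing $U_j$ from generators $w_i$ of $W_j$.** Add a multiple of $\mathbf 1$ to each generator to make it nonnegative. This preserves the partition because $\langle\chi_z,\mathbf 1\rangle=S$. Consider the vector of polynomials

$$F(T)=\sum_{z\in\mathcal Z^S}\chi_z\prod_iT_i^{\langle\chi_z,w_i\rangle}.$$

Its nonzero coefficient vectors are exactly the $M\mathbf 1_C$. Writing $T^{w(s,c)}=\prod_iT_i^{w_i(s,c)}$, its entries factor as

$$F(T)(s,c)=T^{w(s,c)}\prod_{s'\ne s}\ \sum_{c'\in\mathcal Z}T^{w(s',c')}.$$

Thus $F$ can be evaluated efficiently modulo a prime by repeated squaring. Its degree has a computable upper bound $D$ of polynomial bit length.

Choose a prime $q>\max\{2B^2,JD/\varepsilon\}$ of polynomial bit length. Random sampling and primality testing find one in polynomial time with failure probability at most $\varepsilon$. Evaluate $F$ at $J$ independent uniform points over $\mathbb F_q$.

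As long as the evaluations do not span the coefficient space, some linear functional kills them but does not kill the polynomial $F$. By the Schwartz–Zippel lemma, the next evaluation enlarges the span except with probability $D/q$. The evaluations therefore span the coefficient space modulo $q$, except with probability $\varepsilon$.

No nonzero minor from Step I vanishes modulo $q$. Hence the reduced row echelon form modulo $q$ is the reduction of the rational one. Since $q>2B^2$, rational reconstruction recovers the latter in polynomial time (von zur Gathen and Gerhard, 2013, Section 5.10). The algorithm aborts if reconstruction within the bound $B$ fails.

**Step III: The final rank.** By (B.2), $k^\otimes$ is the maximal rank of the stacked matrix $(X^{(s)}(u_s))_s$ over $u\in U_J$. Choose the coordinates of $u$ in the computed basis independently and uniformly from $\{1,\dots,\lceil d/\varepsilon\rceil\}$. The Schwartz–Zippel lemma shows that this attains the maximum except with probability $\varepsilon$.

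Step II is used $J+1$ times. Taking $\varepsilon=\delta/(2J+3)$ completes the proof. ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1 (Ax, 1971, Theorem 3).** *Let $\mathbb F$ be a field of characteristic zero with derivations $\partial_1,\dots,\partial_d$ and common constant field $C$. Let $f_1,\dots,f_r\in\mathbb F$ and $t_1,\dots,t_r\in\mathbb F^\times$ satisfy $\partial_jt_i=t_i\partial_jf_i$ for all $i,j$. If the $f_i$ are $\mathbb Q$-linearly independent modulo $C$, then*

$$\operatorname{trdeg}_CC(f_1,\dots,f_r,t_1,\dots,t_r)\ge r+\operatorname{rank}(\partial_jf_i)_{i,j}.$$

**Lemma C.2 (Wilkie, 1996, Theorem 5.1, specialized).** *Let $\mathcal M=\mathbb Z[u_1,\dots,u_\ell,e^{u_1},\dots,e^{u_\ell}]$. If $g\in\mathcal M$ has a real zero, then there are $F\in\mathcal M^\ell$ and $u^*\in\mathbb R^\ell$ such that $g(u^*)=0$, $F(u^*)=0$, and the Jacobian of $F$ at $u^*$ is nonsingular.*

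**Lemma C.3 (Macintyre and Wilkie, 1996).** *The first-order theory of $\mathbb R_{\exp}$ is axiomatized by a recursive set of sentences together with the existential sentences true in $\mathbb R_{\exp}$. This statement does not assume Schanuel's conjecture.*

**Lemma C.4 (Wedin, 1973).** *If $A$ and $B$ are real matrices of the same size and rank, then $\|B^\dagger-A^\dagger\|\le2\|A^\dagger\|\,\|B^\dagger\|\,\|B-A\|$.*
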